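# Explorative learning of right inverse functions: global convergence and a threshold for the learning time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rolf and Steil showed that the pseudoinverse is the only fixpoint of averaged goal-directed learning in a redundant linear domain. We prove global convergence for the sample-based process, even with one example per step, and determine the exact order of its worst-case learning time. For small noise amplitude $\sigma$, the expected learning time is bounded if the initial error has operator norm below one. It has order $1/\sigma$ when learning starts from zero. With finite batches, at least two observation dimensions and goals that fill a neighbourhood of the origin, it has order $1/\sigma^2$ for almost every initial value whose error has norm above one.

## 1 Introduction

An agent can learn to reach goals by trying its current inverse estimate, perturbing the resulting actions, and fitting the estimate to what it observes. Such goal-directed exploration works well on highly redundant robots [1], although it can fail without perturbations [2]. Rolf and Steil [3] studied it for a linear forward function $q\mapsto Mq$ and a linear estimate $x\mapsto Wx$. They replaced the data in each gradient step by their expectation. Their main theorem states that, for every noise amplitude $\sigma>0$, the only fixpoint of this averaged equation is the Moore–Penrose pseudoinverse of $M$. The journal version [4] also reports that the learning curves are low-dimensional and S-shaped. Leibovich et al. [5] analyse a related scheme that solves a complete regression problem in every round. It converges in one round for bijective linear functions, and they give guarantees for nearly linear ones. To our knowledge, no earlier work proves global convergence of the sample-based gradient rule or gives matching bounds on its learning time from general initial values.

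This paper addresses both questions. We first prove almost sure convergence to the pseudoinverse, with a sharp condition on the total amount of exploration. We then give an explicit bound on the time needed to learn a right inverse, and show that its joint dependence on noise, initial error and accuracy is optimal. The analysis ends with a threshold that concerns individual initial values:

| Initial value | Expected learning time as $\sigma\to0$ |
|---|---|
| $\Vert I-MW_0\Vert<1$ | $O(1)$ |
| $W_0=0$ | $\Theta(1/\sigma)$ |
| $\Vert I-MW_0\Vert>1$, $MW_0$ invertible | $\Theta(1/\sigma^2)$ |

The conditions for the last row are stated in Theorem 4. The delay is caused by oblique projections, which attract the learner and hold it against the noise.

## 2 Two errors and their updates

Let $M\in\mathbb R^{n\times m}$ have rank $n$. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\mathbb E_t$ for the expectation given the first $t$ steps. The index $t$ is often dropped within a single step.

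### 2.1 Explorative learning from examples

**Definition 1 (Goal-directed learning).** Let the goal $x^*\in\mathbb R^n$ and the perturbation $\xi\in\mathbb R^m$ be bounded random vectors with
$$\mathbb E[\xi\mid x^*]=0,\qquad \Sigma=\mathbb E\,x^*x^{*T}\succ0,\qquad \Gamma=\mathbb E\,\xi\xi^T\succ0 .$$
An example at step $t$ consists of the action $q=W_tx^*+\sigma\xi$ and its outcome $x=Mq$. The update is
$$W_{t+1}=W_t-\eta\,\langle (W_tx-q)x^T\rangle, \tag{1}$$
where $\langle\cdot\rangle$ averages over $L$ fresh independent copies of $(x^*,\xi)$. For $L=\infty$ it denotes the expectation.

We use the notation
$$C=M\Gamma M^T,\qquad \lambda=\lambda_{\min}(\Sigma),\qquad \mu=\lambda_{\min}(C),\qquad W^\#=\Gamma M^TC^{-1}.$$
The equation of [3] is the case $L=\infty$ and $\sigma\xi=\varepsilon x^*$, where the matrix $\varepsilon$ has i.i.d. centred entries of variance $\sigma^2$. Then $\Gamma=\operatorname{tr}(\Sigma)I$, and $W^\#$ is the Moore–Penrose pseudoinverse. For $L=\infty$ only second moments matter, so boundedness is no restriction there.

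Throughout, we fix $R$ and $\bar s\ge1$ and assume
$$|x^*|\le R,\qquad \sigma|M\xi|\le R,\qquad \|I-MW_0\|\le\bar s,\qquad \eta(2+\bar s)^2R^2\le\tfrac12 . \tag{2}$$
Every $W_0$ and every $\sigma$ are covered by a sufficiently small $\eta>0$, and $\eta$ need not shrink as $\sigma\to0$.

Positive constants $c,K$, and those in $O(\cdot)$, may change from line to line. They may depend on $M,R,\bar s,L$ and the law of $(x^*,\xi)$, and in Section 4 on $\eta$. Unless stated otherwise, they do not depend on $\sigma$ or $t$.

### 2.2 The error in the observation space

Put $P=MW$ and $A=I-P$, so that $W$ is a right inverse exactly when $A=0$. With $\nu=\sigma M\xi$ and $\hat X=\langle xx^T\rangle$, we have
$$x=Px^*+\nu,\qquad \mathbb E_t\hat X=P\Sigma P^T+\sigma^2C,\qquad A_{t+1}=A_t(I-\eta\hat X). \tag{3}$$
Thus $A_t$ is a Markov chain. Any value of $A_0$ can be realized by $W_0=W^\#(I-A_0)$.

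**Proposition 1.** *At every step $\eta|x|^2\le\frac12$ and*
$$A_{t+1}A_{t+1}^T\preceq A_tA_t^T-\eta A_t\hat XA_t^T. \tag{4}$$
*In particular, $\|A_t\|$ and $|A_t|$ never increase. Moreover, $\|A_{t+1}\|\ge\frac12\|A_t\|$ and*
$$\mathbb E_t|A_{t+1}|^2\le\begin{cases}(1-\mu\eta\sigma^2)|A_t|^2&\text{always},\\ (1-\lambda\eta/4)|A_t|^2&\text{if }\|A_t\|\le\frac12.\end{cases} \tag{5}$$

*Proof.* If $\|A_t\|\le\bar s$, then $|x|\le(2+\bar s)R$. Hence $0\preceq\eta\hat X\preceq\frac12I$ and $(I-\eta\hat X)^2\preceq I-\eta\hat X$. The pathwise claims follow by induction. For (5), take the trace and the expectation in (4). The matrix $\mathbb E_t\hat X$ is at least $\mu\sigma^2I$, and at least $\frac\lambda4I$ when $\|A_t\|\le\frac12$. □

**Definition 2 (Learning time).** For $0<\delta\le\frac12$, let $T_\delta=\min\{t:\|A_t\|\le\delta\}$, and let $T=T_{1/2}$.

From time $T_\delta$ on, the estimate reaches every goal with relative error at most $\delta$.

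### 2.3 The error in the nullspace

Let $\Pi=I-W^\#M$ and $N=\Pi W$. The columns of $N$ lie in the nullspace of $M$, and
$$W-W^\#=N-W^\#A. \tag{6}$$

**Proposition 2.** *We have $\mathbb E_tN_{t+1}=N_t(I-\eta\sigma^2C+\eta A_t\Sigma P_t^T)$ and*
$$\mathbb E_t|N_{t+1}|^2\le\Big(1+K\eta|A_t|-\frac{\mu\eta\sigma^2}{2}\Big)|N_t|^2+\frac{K\eta^2\sigma^2}{L}. \tag{7}$$

*Proof.* Multiplying (1) by $\Pi$ gives $N_{t+1}=N+F+U$, where
$$F=\eta N\langle(Ax^*-\nu)x^T\rangle,\qquad U=\eta\sigma\Pi\langle\xi x^T\rangle .$$
Since $\Pi\Gamma M^T=0$, we have $\mathbb E_tU=0$ and $\mathbb E_t|U|^2\le K\eta^2\sigma^2/L$. Also $\mathbb E_tF=\eta N(A\Sigma P^T-\sigma^2C)$, which proves the first claim. Jensen's inequality and $\eta|x|^2\le1$ give
$$\mathbb E_t|F|^2\le\eta\operatorname{tr}\big(N(A\Sigma A^T+\sigma^2C)N^T\big).$$
Expand $|N+F+U|^2$ and use $|F+U|^2\le\frac32|F|^2+3|U|^2$. The terms containing $C$ sum to $-\frac12\eta\sigma^2\operatorname{tr}(NCN^T)$, and those containing $A$ are at most $K\eta|A||N|^2$. □

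## 3 Convergence in linear domains

We use the Robbins–Siegmund theorem [6]. It states that if nonnegative adapted sequences satisfy $\mathbb E_tV_{t+1}\le(1+a_t)V_t+b_t-c_t$, with $\sum(a_t+b_t)<\infty$ almost surely, then almost surely $V_t$ converges and $\sum c_t<\infty$. Part (c) below uses iterate averaging in the manner of [7].

**Theorem 1 (Global convergence).** *The following statements hold for every $W_0$ allowed by (2).*

*(a) Let $\eta_t,\sigma_t$ be deterministic schedules that satisfy (2), with $\sum\eta_t^2\sigma_t^2<\infty$ if $L<\infty$. If $\sum\eta_t\sigma_t^2=\infty$, then $W_t\to W^\#$ almost surely. If $\sum\eta_t\sigma_t^2<\infty$, this convergence fails whenever $W_0$ is a right inverse other than $W^\#$.*

*(b) For constant $\eta,\sigma>0$ and $L=\infty$, we have $|W_t-W^\#|\le K'(1-\mu\eta\sigma^2)^t$ with $K'$ independent of $t$. For $m>n$ this rate is attained.*

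*(c) For constant $\eta,\sigma>0$, any $L$ and any $\epsilon>0$, almost surely $\big|\frac1t\sum_{k<t}W_k-W^\#\big|=o(t^{-1/2+\epsilon})$.*

*Proof.* (a) Propositions 1 and 2 remain valid for schedules. Suppose $\sum\eta_t\sigma_t^2=\infty$. By (5) and monotonicity, $A_t\to0$ almost surely, so $T<\infty$. For $t\ge T$, (5) and Jensen's inequality give $\mathbb E_t|A_{t+1}|\le(1-\lambda\eta_t/8)|A_t|$. Summing yields
$$\mathbb E\sum_{t\ge T}\eta_t|A_t|\le8|A_0|/\lambda .$$
The Robbins–Siegmund theorem therefore applies to (7). It shows that $|N_t|^2$ converges and that $\sum\eta_t\sigma_t^2|N_t|^2<\infty$. The limit must be zero, and (6) gives $W_t\to W^\#$.

Now suppose $\sum\eta_t\sigma_t^2<\infty$, $A_0=0$ and $N_0\ne0$. Then $A_t=0$ for all $t$, and $\mathbb EN_t=N_0\prod_{k<t}(I-\eta_k\sigma_k^2C)$. Since $\eta_k\sigma_k^2C\preceq\frac12I$, the product has an invertible limit. By (7), $N_t$ is bounded in mean square and hence uniformly integrable. It therefore cannot tend to zero, even in probability.

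(b) Put $g=1-\mu\eta\sigma^2$. By (3), $\|A_t\|\le\bar sg^t$. By Proposition 2, $|N_{t+1}|\le(g+K\eta g^t)|N_t|$, so $g^{-t}|N_t|$ is bounded. The rate is attained if $A_0=0$ and $N_0C=\mu N_0\neq0$.

(c) After an almost surely finite stopping time, the factor in (7) stays below $1-\mu\eta\sigma^2/4$. Condition on the past and restart there. Then $\mathbb E|N_t|^2$ is bounded and $\mathbb E|A_t|^2$ decays geometrically, so $\sum|A_t|(1+|N_t|)<\infty$ almost surely. The martingale differences $D_k=N_{k+1}-\mathbb E_kN_{k+1}$ have bounded second moments, and
$$\eta\sigma^2\sum_{k<t}N_kC=N_0-N_t+\eta\sum_{k<t}N_kA_k\Sigma P_k^T+\sum_{k<t}D_k .$$
We have $N_t=o(t^{1/2+\epsilon})$ because $\sum t^{-1-2\epsilon}\mathbb E|N_t|^2<\infty$. The last sum is $o(t^{1/2+\epsilon})$ by $L^2$ martingale convergence and Kronecker's lemma. Now apply (6). □

## 4 Learning time analysis

From here on, $\eta$ and $\sigma$ are constant. By Theorem 1(b), selecting $W^\#$ among the right inverses takes time of order $1/\sigma^2$. Finding *some* right inverse can be much faster, because every improvement of $W$ widens the next outcomes. The relevant time scale is
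$$\tau(s)=\begin{cases}\dfrac1{\rho+1-s^2},&s\le1,\\[2ex]\dfrac1\rho+\dfrac{s^2-1}{\rho^2},&s\ge1,\end{cases}\qquad\text{where }\rho=\sigma\sqrt{\mu/\lambda}.$$
The function $\tau$ is increasing in $s$.

Let $\kappa_0$ be the supremum of $\mathbb Ey^4/(\mathbb Ey^2)^2$ over all nonzero linear functionals $y$ of $x^*$ or of $M\xi$. It is finite by boundedness and nondegeneracy. Put $\kappa=8\kappa_0$. Since $\mathbb E\,x^*\nu^T=0$ and $(y+z)^4\le8(y^4+z^4)$,
$$\mathbb E_t(w\cdot x)^4\le\kappa\big(\mathbb E_t(w\cdot x)^2\big)^2\qquad\text{for all }w. \tag{8}$$

**Theorem 2 (Upper bound).** *For every $L$, with $s=\|I-MW_0\|$,*
$$\mathbb ET_\delta\le\frac1{\eta\lambda}\Big(50\,\kappa\log(1+ns^2)\,\tau(s)+4\log\frac n{\delta^2}\Big).$$

The proof uses the barrier potential of Batson, Spielman and Srivastava [8], which was applied to independent random updates in [9, 10]. Here the updates depend on the current state. The main point is that their expected size in each singular direction compensates the squared distance to the barrier.

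*Proof.* Fix $\theta>\max(1,s^2)$ and put $h=\theta-s^2$. By Proposition 1, the matrix $S_t=\theta I-A_tA_t^T$ satisfies $hI\preceq S_t\preceq\theta I$. With a singular value decomposition $A_t=\sum_is_iu_iv_i^T$, define
$$\Phi_t=\theta\operatorname{tr}S_t^{-1}-n=\sum_i\frac{s_i^2}{\theta-s_i^2},\qquad\text{so that}\quad 0\le h\Phi_t\le|A_t|^2 .$$

*One step.* Let $Y=\eta A\hat XA^T$ and $J=S^{-1/2}YS^{-1/2}$. By (4), $S_{t+1}\succeq S+Y$. Furthermore,
$$S^{-1}-(S+Y)^{-1}=S^{-1/2}J(I+J)^{-1}S^{-1/2}\succeq\frac{S^{-1}YS^{-1}}{1+\operatorname{tr}J}.$$
Put $Z=\theta\operatorname{tr}(S^{-2}Y)$. Since $S\preceq\theta I$, we have $\operatorname{tr}J\le Z$, and thus
$$\Phi_t-\Phi_{t+1}\ge\frac Z{1+Z},\qquad Z=\eta\theta\sum_i\frac{s_i^2\langle(v_i\cdot x)^2\rangle}{(\theta-s_i^2)^2}.$$

*Expected progress.* We have $|P^Tv_i|\ge v_i\cdot Pv_i\ge1-s_i$. So (3) gives
$$\mathbb E_t(v_i\cdot x)^2\ge\lambda\big((1-s_i)_+^2+\rho^2\big).$$
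On the other hand, $\theta-s_i^2\le\theta-1+2(1-s_i)_+$. By the Cauchy–Schwarz inequality,
$$(\theta-s_i^2)^2\le\beta\big((1-s_i)_+^2+\rho^2\big),\qquad\beta=4+(\theta-1)^2/\rho^2 .$$
Therefore $z:=\mathbb E_tZ\ge z_0:=\eta\lambda|A_t|^2/\beta$. Here $z_0\le1$, by (2) and $n\lambda\le R^2$. By (8) and Minkowski's inequality, $\mathbb E_tZ^2\le\kappa z^2$. Another application of Cauchy–Schwarz gives
$$\mathbb E_t\frac Z{1+Z}\ge\frac{z^2}{\mathbb E_t[Z(1+Z)]}\ge\frac z{1+\kappa z}\ge\frac{z_0}{1+\kappa z_0}\ge\frac{\eta\lambda|A_t|^2}{2\kappa\beta}.$$

*Time until $T$.* For $t<T$ we have $|A_t|^2>\frac14$, so $1+h\Phi_t\le5|A_t|^2$. By concavity, the nonnegative process $\log(1+h\Phi_t)$ then decreases in conditional expectation by at least $\eta\lambda h/(10\kappa\beta)$ per step. Its initial value is at most $\log(1+ns^2)$. Summing up to $T\wedge t$ and letting $t\to\infty$ yields
$$\mathbb ET\le\frac{10\kappa\log(1+ns^2)}{\eta\lambda}\cdot\frac\beta h .$$
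For $s\le1$, choose $\theta=1+\rho$, which gives $\beta=5$ and $h=\rho+1-s^2$. For $s>1$, choose $\theta=2s^2-1+\rho$, which gives $h=\rho+s^2-1$ and $\beta\le5h^2/\rho^2$. In both cases $\beta/h\le5\tau(s)$.

*Time after $T$.* By (5) and Markov's inequality,
$$\Pr(T_\delta>T+k)\le\min\Big\{1,\frac n{4\delta^2}\exp(-\eta\lambda k/4)\Big\}.$$
The sum over $k\ge0$ is at most $1+\frac4{\eta\lambda}\big(1+\log\frac n{4\delta^2}\big)\le\frac4{\eta\lambda}\log\frac n{\delta^2}$. □

For instance, let $\Sigma=I$, $R^2=O(n)$ and $\eta\asymp1/n$. Then online learning from $W_0=0$ needs $O(\kappa n\log(1+n)/\rho+n\log(n/\delta))$ examples on average.

### 4.1 Worst-case initial values

The function $\tau$ gives the correct order throughout, including the transition region around $s=1$. This holds for every goal distribution in Definition 1 and every batch size, and so also for the averaged equation of [3].

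**Theorem 3 (Exact order).** *Let $n\ge2$. Uniformly in $s\in[\frac34,\bar s]$, in $\delta\in(0,\frac12]$ and in all $\sigma>0$ allowed by (2),*
$$\sup_{\|I-MW_0\|\le s}\mathbb ET_\delta\ \asymp\ \tau(s)+\log\frac1\delta .$$
*If $MW_0=0$, then $T\ge c/\sigma$ almost surely. This last statement also holds for $n=1$.*

*Proof.* The upper bound is Theorem 2. Proposition 1 gives $T_\delta\ge\log_2(\|A_0\|/\delta)$. It remains to find an initial value with $\mathbb ET\ge c\tau(s)$.

*Case $s\le1$.* Take $P_0=(1-s)I$ and put $p_t=\|P_t\|+\rho$. Since $|x|\le Kp_t$, (3) gives $p_{t+1}\le p_t+Kp_t^2$. Hence $1/p_t-1/p_{t+1}\le K$. As $p_T\ge\frac12$, we obtain $KT\ge1/p_0-2\ge\tau(s)-2$. Together with $T\ge1$, this gives $T\ge c\tau(s)$. The choice $s=1$ proves the statement about $MW_0=0$.

*Case $s>1$.* Put $e=s^2-1$. If $e<\sigma$, then $\tau(s)\le K/\sigma$ and $W_0=0$ suffices. So let $e\ge\sigma$. Choose a unit eigenvector $a$ of $\Sigma$ and a vector $b_0\perp a$ with $|b_0|^2=e$, and take $A_0=a(a+b_0)^T$. Then $A_t=av_t^T$ with $v_{t+1}=(I-\eta\hat X)v_t$. Write $v_t=(1-d_t)a+b_t$ with $b_t\perp a$. We have $d_0=0$ and
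$$v\cdot x=d\,v\cdot x^*+v\cdot\nu,\qquad a\cdot x=(da-b)\cdot x^*+a\cdot\nu,\qquad\Delta d=\eta\langle(a\cdot x)(v\cdot x)\rangle,$$
where $\Delta$ denotes the increment in one step.

Let $\zeta$ be the first time at which $|d_t|>c_1e$ or $|v_t|^2<1+e/2$, for a small constant $c_1$. Then $T\ge\zeta$. Before $\zeta$ we have $e/4\le|b|^2\le2e$, and $|b|,|d|,\sigma$ are all $O(\sqrt e)$. Using $a^T\Sigma b=0$, we get
$$\mathbb E_t\Delta d=-\eta d\,b^T\Sigma b+O(d^2+\sigma^2),\qquad \Delta d=-\eta d\langle(b\cdot x^*)(v\cdot x^*)\rangle+O(d^2+\sigma\sqrt e). \tag{9}$$
Since $2\eta\bar s^2R^2\le1$, the second formula gives $\mathbb E_t(\Delta d)^2\le\eta d^2b^T\Sigma b+K(d^4+\sigma^2e)$. Hence, if $c_1$ is small enough,
$$\mathbb E_t\Delta(d^2)\le-\frac{\eta\lambda}4ed^2+K\big(|d|^3+|d|\sigma^2+\sigma^2e\big)\le-ced^2+K\sigma^2e .$$
Summing gives
$$\mathbb Ed_{t\wedge\zeta}^2\le K\sigma^2et,\qquad\mathbb E\sum_{k<t\wedge\zeta}d_k^2\le K\sigma^2t .$$
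Moreover, $0\le-\Delta|v|^2\le2\eta\langle(v\cdot x)^2\rangle\le K(d^2+\sigma^2)$. Therefore $\mathbb E(|v_0|^2-|v_{t\wedge\zeta}|^2)\le K\sigma^2t$. Markov's inequality, applied to both ways of stopping, gives $\Pr(\zeta\le t)\le K\sigma^2t/e$. So $T\ge ce/\sigma^2$ with probability at least $\frac12$. Finally, $e/\sigma^2\asymp\tau(s)$ because $e\ge\sigma$. □

### 4.2 Oblique projections

The slow initial values above are very special. We now show that their delay is inherited by almost every initial value with $\|A_0\|>1$. In this subsection, all values of $A$ are taken within the ball $\|A\|\le\bar s$, and neighbourhoods are relative to it.

**Definition 3 (Trap).** A trap is a matrix $A_*=av^T$ with $v=a+b$, where $|a|=1$, $b\perp a$, $b\ne0$ and $a^T\Sigma b\ge0$.

A trap is an oblique projection of rank one. The next proof removes a fast variable by a change of coordinates, a standard device for processes near an attracting manifold (compare [11]).

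**Proposition 3.** *For every trap $A_*$ and every $\epsilon>0$, there are a neighbourhood of $A_*$ and a constant $c>0$, both independent of $\sigma$, such that $\Pr(T>c/\sigma^2)\ge1-\epsilon$ for all $A_0$ in that neighbourhood.*

*Proof.* Constants may depend on $A_*$. Put $d=1-\operatorname{tr}A$, and let $r$ be the Frobenius distance from $A$ to the matrices of rank at most one. Both vanish at $A_*$. Splitting off a top singular component gives $A=uw^T+B$ with $|u|=1$, $Bw=0$ and $|B|=r$. Consequently $AP=A-A^2=dA+O(r)$. With $H=A\Sigma P^T$, (3) now yields
$$\Delta A=-\eta d\langle Ax^*(Px^*)^T\rangle+O(r+\sigma),\qquad\mathbb E_t\Delta A=-\eta dH+O(r+\sigma^2). \tag{10}$$

At $A_*$ we have $Ax^*\cdot Px^*=-(v\cdot x^*)(b\cdot x^*)$. At that point, therefore, $\operatorname{tr}H=-v^T\Sigma b\le-b^T\Sigma b<0$ and
$$\mathbb E(1+\eta Ax^*\cdot Px^*)^2\le1-2\eta b^T\Sigma b+\eta^2\bar s^2R^2b^T\Sigma b<1 .$$
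Choose $\gamma>0$ and a closed ball $\mathcal B$ around $A_*$ on which this second moment is at most $1-2\gamma$, and on which $\operatorname{tr}H<0$, $r\le\frac12$ and $\|A\|>1$. Let $\zeta$ be the exit time from $\mathcal B$, so that $T\ge\zeta$.

*Attraction.* Since $Bw=0$, the matrices $B$ and $Buw^T$ are orthogonal. Hence
$$|BP|=|B-Buw^T-B^2|\ge r-r^2\ge r/2\qquad\text{on }\mathcal B.$$
As $r_{t+1}\le|B(I-\eta\hat X)|$, we get $\mathbb E_tr_{t+1}^2\le r^2-\eta\lambda|BP|^2$, and thus $\mathbb E_tr_{t+1}\le(1-\eta\lambda/8)r$. Taking the trace in the first formula of (10) gives
$$d_{t+1}=d\,\langle1+\eta Ax^*\cdot Px^*\rangle+O(r+\sigma).$$
By the inequalities of Jensen and Young, $\mathbb E_td_{t+1}^2\le(1-\gamma)d^2+K(r^2+\sigma^2)$. Put $y=|A_0-A_*|+\sigma^2t$. Summing the two drift inequalities gives
$$\mathbb Ed_{t\wedge\zeta}^2+\mathbb E\sum_{k<t\wedge\zeta}(r_k+d_k^2+\sigma^2)\le Ky. \tag{11}$$

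*Slow motion.* Let $G$ be a smooth, compactly supported matrix function that equals $H/\operatorname{tr}H$ on $\mathcal B$. Set $\Psi(A)=A+d\,G(A)$. Taylor's formula gives
$$\Delta\Psi=\Delta A-(\operatorname{tr}\Delta A)\,G+d\,DG[\Delta A]+O(|\Delta A|^2).$$
When we take expectations and insert (10), the contributions of $-\eta dH$ to the first two terms cancel. So on $\mathcal B$,
$$|\mathbb E_t\Delta\Psi|+\mathbb E_t|\Delta\Psi|^2\le K(r+d^2+\sigma^2).$$
Split $\Psi(A_{t\wedge\zeta})-\Psi(A_0)$ into its drift and a martingale. By (11), their expected norms are at most $Ky$ and $K\sqrt y$. Since $|\Psi(A)-A|\le K|d|$, another use of (11) gives
$$\mathbb E|A_{t\wedge\zeta}-A_*|\le K(y+\sqrt y).$$
By Markov's inequality, $\Pr(\zeta\le t)\le K(y+\sqrt y)$. This is at most $\epsilon$ if $A_0$ is close to $A_*$ and $t=\lfloor c/\sigma^2\rfloor$ with $c$ small. □

We next ask from where a trap can be approached. A *move* $(w,\alpha)$, with $|w|=1$ and $0\le\alpha\le1$, replaces $A$ by $A(I-\alpha ww^T)$. For invertible $P$, it replaces $P$ by $P\big(I+\alpha(P^{-1}-I)ww^T\big)$, and so multiplies $\det P$ by
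$$1-\alpha+\alpha\,w^TP^{-1}w. \tag{12}$$
The move is *admissible* if $P$ is invertible and (12) is positive. In that case $P$ stays invertible while the parameter grows from $0$ to $\alpha$.

**Proposition 4.** *Let $n\ge2$, $\|A\|>1$ and $\det(I-A)\ne0$. There is a trap such that each of its neighbourhoods can be reached from $A$ by finitely many admissible moves.*

*Proof.* *Step 1: lowering the rank.* Suppose the row space $\mathcal V$ of $A$ has dimension at least two. A move with $w\in\mathcal V$ preserves $\mathcal V$ if $\alpha<1$, and lowers the rank by one if $\alpha=1$. Let $Q$ be the compression of $P^{-1}$ to $\mathcal V$. It is invertible, because $\mathcal V$ is invariant under $P^T$. If $z^TQz>0$ for some unit vector $z\in\mathcal V$, then the move $(z,1)$ is admissible and lowers the rank.

Otherwise the quadratic form of $Q$ is nonpositive. By the Sherman–Morrison formula, an admissible move with $w\in\mathcal V$ changes $Q$ into
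$$Q-g\,(Q-I)w\,(Q^Tw)^T,\qquad g=\frac\alpha{1-\alpha+\alpha w^TQw}.$$
As $\alpha$ runs through its admissible values, all of which are below one, $g$ covers $[0,\infty)$. The vectors $(Q-I)w$ and $Q^Tw$ are nonzero. Unless they are positive multiples of each other, some $z\in\mathcal V$ has inner products of opposite signs with them. A large $g$ then makes the new form positive at $z$, and we are in the previous case.

If they are positive multiples of each other for every $w$, then $Q-I=\omega Q^T$ for a single $\omega>0$. Comparing skew-symmetric parts shows that $Q$ is symmetric, and hence a multiple of the identity. One small move changes $Q$ by a matrix of rank one. Afterwards $Q$ is not a multiple of the identity, and the preceding arguments apply.

*Step 2: keeping the norm above one.* Perform the moves of Step 1 continuously. If the final norm exceeds one, there is nothing to do. Otherwise let $A'$ be the first point of the path with $\|A'\|=1$. For a unit vector $z$, the equality $z^TA'z=1$ would force $A'z=z$, which is impossible because $I-A'$ is invertible. So the quadratic form of $I-A'$ is positive definite.

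Stop the path slightly before $A'$. There the norm exceeds one, the row space is still $\mathcal V$, and the forms of $P$ and hence of $P^{-1}$ are positive definite. Choose a unit vector $w\in\mathcal V$ orthogonal to a top right singular vector of the current matrix. The move $(w,1)$ is admissible, lowers the rank and preserves the norm.

Repeating Steps 1 and 2, we arrive at $A=av^T$ with $|a|=1$, $|v|>1$ and $\det P=1-a\cdot v\ne0$.

*Step 3: rotating $v$.* Choose $b\perp a$ with $|b|^2=|v|^2-1$, with its sign such that $a^T\Sigma b\ge0$. Then $a(a+b)^T$ is a trap. On the sphere of radius $|v|$, the points $v'$ for which $1-a\cdot v'$ has the sign of $1-a\cdot v$ form a connected open cap. Its boundary contains $a+b$. Join $v$, by a smooth path in this cap, to a point arbitrarily close to $a+b$.

We follow the path by many small projections, a device familiar from the quantum Zeno effect [12]. Projecting a vector onto a nearby line is a move with $\alpha=1$: take $w$ in their common plane and orthogonal to the line. Divide the path into $k$ pieces of angle $O(1/k)$, and project successively onto the lines through the division points. The total loss of length is $O(1/k)$. For large $k$, all iterates are therefore so close to the path that $\det P$ keeps its sign, and all moves are admissible. As $k\to\infty$, the last iterate tends to the end of the path. □

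**Theorem 4 (Threshold).** *Let $n\ge2$ and $L<\infty$, and let the support of the goal distribution contain a neighbourhood of the origin. Fix $W_0$, $\eta$ and $\delta$. As $\sigma\to0$,*
$$\mathbb ET_\delta=\begin{cases}O(1)&\text{if }\|I-MW_0\|<1,\\ \Theta(1/\sigma)&\text{if }MW_0=0,\\ \Theta(1/\sigma^2)&\text{if }\|I-MW_0\|>1\text{ and }\det(MW_0)\ne0.\end{cases}$$
*In the last case there is $c=c(W_0)>0$ such that $\Pr(T>c/\sigma^2)\ge c$ for all small $\sigma$.*

*Proof.* Theorem 2 gives all upper bounds, and Theorem 3 gives the lower bound for $MW_0=0$.

Call $A$ *slow* if there are $c,\sigma_0>0$ and a neighbourhood of $A$ such that $\Pr(T>c/\sigma^2)\ge c$ for all $\sigma\le\sigma_0$ and all $A_0$ in that neighbourhood. The slow matrices form an open set, which contains every trap by Proposition 3. By Proposition 4, it suffices to show that $A$ is slow whenever an admissible move $(w,\alpha)$ takes it to a slow matrix $A'$. By openness we may assume $\alpha<1$.

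Split the move into $k$ moves $(w,\alpha')$ with $(1-\alpha')^k=1-\alpha$. Along them, $P^{-1}$ is bounded independently of $k$. By (3), each of these small moves is a noise-free learning step in which all $L$ goals equal
$$x^*=\sqrt{\alpha'/\eta}\;P^{-1}w .$$
Fix $k$ so large that all these goals lie in the support.

The matrix $A_k$ depends continuously on $A_0$, on the $kL$ goals and on the noise vectors, which satisfy $|\nu|\le K\sigma$. Suppose $A_0$ is close to $A$, $\sigma$ is small, and the goals fall into fixed small neighbourhoods of the prescribed values. Then $A_k$ lies in the neighbourhood that witnesses the slowness of $A'$. The event concerning the goals has a positive probability that does not depend on $\sigma$. The Markov property and the monotonicity of $\|A_t\|$ now show that $A$ is slow. □

**Corollary (Random initialization).** *In the setting of Theorem 4, let $W_0$ be drawn from a fixed density that is symmetric about zero and supported where (2) holds. Then $\mathbb ET_\delta=\Theta(1/\sigma^2)$, however small the support is. In contrast, every initialization with $\|MW_0\|=O(\sigma)$ has $\mathbb ET_\delta=O(1/\sigma)$.*

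*Proof.* Almost surely $P_0$ is invertible. By the parallelogram law, at least one of $\|I-P_0\|$ and $\|I+P_0\|$ then exceeds one. So the last case of Theorem 4 has probability at least $\frac12$, and Fatou's lemma gives the lower bound. Both upper bounds follow from Theorem 2. □

As an example, take $n=2$, $\Sigma=I$ and
$$MW=\begin{pmatrix}0&-\ell\\0&1\end{pmatrix}.$$
All noise-free outcomes lie on the line through $(-\ell,1)^T$, where the estimate is already correct. For $\ell=0$, the linear term in the drift (9) vanishes, and the missing direction is learned in expected time $O(1/\sigma)$. For $\ell\ne0$, the drift contains the restoring term $-\eta\ell^2d$. The learner's own examples then undo most of the progress made through noise, and learning takes time of order $1/\sigma^2$.

## 5 Discussion

The fixpoint found in [3] is a global limit of sample-based learning, with either suitable step size schedules or averaged iterates. The time needed to reach the goals depends sharply on the initial value. From zero it has order $1/\sigma$. This is a quadratic gain over purely random actions $q=\sigma\xi$ at the same learning rate, for which $\mathbb EA_t=A_0(I-\eta\sigma^2C)^t$. Under the conditions of Theorem 4, the gain in expected time is lost almost everywhere outside the set $\|I-MW_0\|\le1$. Initial weights should therefore be zero, or of the order of the noise.

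The probability in Theorem 4 can be small for a particular $W_0$, whereas it is close to one near a trap. On the remaining null set of initial values, we have not determined the exact order for every individual point. The lower bounds concern the gradient rule (1) rather than all learning methods, and we do not claim that the dependence on $n$ in Theorem 2 is optimal. Non-linear forward functions, and unbounded noise with finite batches, are not covered.
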